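# Explicit confidence bands with asymptotically exact level for the derivatives of a distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a closed form confidence band, on the whole real line, for the mean of a kernel estimator of the derivative $F^{(k)}$, $k\ge 1$, of a distribution function $F$. Its coverage probability is at least $1-\alpha$ for every $F$, every sample size $n$ and every bandwidth $h$. If $F$ is absolutely continuous, $h\to0$ and $nh/\log^3n\to\infty$, this probability converges to $1-\alpha$, with no smoothness, positivity or tail assumption on the density. Applied to random Steklov operators, the result shortens the random part of the band of Adell, Alcalá and Sangüesa by a factor of order $\sqrt{h\log(1/h)}$ and yields bands of minimax order. A second band, with small numerical constants, is provided for moderate samples. The main tool is a sharp, distribution-free boundary crossing inequality for smoothed Gaussian white noise.

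*Mathematics subject classification:* Primary 62G15, 60E15; secondary 62G07, 60G15.

*Key words and phrases:* confidence band, random Steklov operator, kernel estimator, Dvoretzky–Kiefer–Wolfowitz inequality, Rice formula, Gaussian correlation inequality.

## 1. Introduction

The Dvoretzky–Kiefer–Wolfowitz inequality, in the form due to Massart [13], gives a confidence band for a distribution function $F$ which is explicit, is valid for every sample size, and has sharp constants. For the derivatives of $F$, one has had to choose among these properties. Bands derived from limit theorems, beginning with Bickel and Rosenblatt [5], have the right level in the limit but no guarantee for a given sample size. Bands derived from concentration inequalities (see Kerkyacharian et al. [12] and Portier [17]) have such a guarantee, but are conservative.

A band of the second kind was recently obtained by Adell, Alcalá and Sangüesa [1, Theorem 4.1]. Let $\hat F_n$ be the empirical distribution function and $L_{k+1,h}$ the Steklov operator of order $k+1$. If $F^{(k)}$ is uniformly continuous and $b_k(h)$ bounds the bias, they show that

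$$P\left(\left\|L^{(k)}_{k+1,h}(\hat F_n;\cdot)-F^{(k)}\right\|\le \frac1{h^k}\,\frac{t_\alpha}{2\sqrt n}+b_k(h)\right)\ge1-\alpha,\qquad t_\alpha=\sqrt{2\log(2/\alpha)},\tag{1}$$

where $\|\cdot\|$ is the supremum norm on $\mathbb R$.

Our purpose is to find a sharp form of (1) for $k\ge1$. With the same estimator and the same assumptions, we show that $t_\alpha/(2\sqrt n)$ can be replaced, simultaneously at all points $x$, by

$$2\hat\sigma(x)\sqrt{\frac1n\log\left(3+\frac{a_\alpha}{\hat\sigma(x)}\right)}+\frac{17}n\log\frac n{\alpha(1-\alpha)} .$$

Here $a_\alpha$ is an explicit constant and $\hat\sigma^2(x)$ is the empirical second moment of the kernel, a quantity of order $h$. When the bias is negligible, the coverage probability of the new band tends to $1-\alpha$. To our knowledge, no closed form band for a kernel estimator was known to be both valid for all $n$ and asymptotically exact.

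The paper is organized as follows. Section 2 describes the kernels, which include those of the Steklov operators. In Section 3, we prove a boundary crossing inequality for the Gaussian counterpart of the estimator. The boundary is chosen so that Schwarz's inequality removes all dependence on $F$, with no loss as $h\to0$. Section 4 contains the confidence bands and a comparison with earlier results. Some numerical values are given in Section 5. The more technical proofs are collected in the Appendix.

## 2. Steklov operators and admissible kernels

Throughout, $k,n\in\mathbb N=\{1,2,\dots\}$, $0<\alpha<1$, and $h>0$ is nonrandom. The observations $X_1,\dots,X_n$ are independent copies of a random variable $X$ with distribution function $F$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$ and $\operatorname{osc}f=\sup f-\inf f$.

Let $\widetilde S_m$ be a sum of $m$ independent random variables uniformly distributed on $[-1,1]$, and let $\widetilde F_m$ be its distribution function. The Steklov operator of order $m$ is $L_{m,h}(f;x)=\mathbb Ef(x+h\widetilde S_m)$. Since $L_{m,h}(F;x)=\int\widetilde F_m((x-y)/h)\,dF(y)$, we have

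$$L^{(k)}_{k+1,h}(F;x)=\frac1{h^k}\int K_k\left(\frac{x-y}h\right)dF(y),\qquad K_k:=\widetilde F_{k+1}^{(k)}.\tag{2}$$

This holds for every distribution function, in particular for $\hat F_n$. If $F^{(k)}$ is continuous, (2) equals $L_{k+1,h}(F^{(k)};x)$.

**Definition 2.1.** A Lipschitz function $K\not\equiv0$ with compact support is an *admissible kernel* if

$$\|K'\|_1\le1\qquad\text{and}\qquad c=c(K):=\|K\|_2\|K'\|_2\le1 .$$

These two inequalities are only a normalization. Any nonzero Lipschitz kernel with compact support, of any order and sign, satisfies them after multiplication by a constant. If $K$ is admissible, then $\|K\|\le\operatorname{osc}K\le1/2$, and hence $K^2$ is also admissible. We fix a bounded Borel version of $K'$.

**Proposition 2.2.** *The kernel $K_k$ is admissible, and*

$$\|K_k\|_2^2=\frac{k+1}{3(2k-1)4^k}\binom{2k}k,\qquad c(K_k)=\frac1{4^k}\binom{2k}k\sqrt{\frac{k+1}{6(2k-1)}} .$$

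*Proof.* We have $K_1(v)=(2-|v|)_+/4$ and $K_{k+1}(v)=(K_k(v+1)-K_k(v-1))/2$. By induction, $K_k$ is piecewise linear with knots at distance $2$. Its nonzero values at the knots are $(-1)^j2^{-k}\binom{k-1}j$, $0\le j<k$, and its slopes are $(-1)^j2^{-k-1}\binom kj$, $0\le j\le k$. Hence $\|K_k'\|_1=1$, and Vandermonde's identity gives

$$\|K_k'\|_2^2=\frac1{2\cdot4^k}\binom{2k}k,\qquad \|K_k\|_2^2=\frac2{3\cdot4^k}\left(2\binom{2k-2}{k-1}-\binom{2k-2}k\right).$$

The result follows after simplification. ∎

From now on, $K$ is admissible. Denote

$$\mu(x)=\mathbb EK\left(\frac{x-X}h\right),\quad \sigma^2(x)=\mathbb EK^2\left(\frac{x-X}h\right),\quad \tau^2(x)=\mathbb EK'\left(\frac{x-X}h\right)^2,$$

and let $\hat\mu$ and $\hat\sigma^2$ be the corresponding sample means, that is,

$$\hat\mu(x)=\frac1n\sum_{j=1}^nK\left(\frac{x-X_j}h\right),\qquad\hat\sigma^2(x)=\frac1n\sum_{j=1}^nK^2\left(\frac{x-X_j}h\right).$$

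By Fubini's theorem, the random error can be written as

$$T(x):=\hat\mu(x)-\mu(x)=\int K'(v)(\hat F_n-F)(x-hv)\,dv.\tag{3}$$

The set $I=\{\sigma>0\}$ is open, and $\sigma$ tends to $0$ at both ends of each of its components. Almost surely, $T$ vanishes outside $I$, because the observations belong to the support of $F$. When $h$ is fixed, we may replace $X$ by $X/h$ and assume that $h=1$.

**Lemma 2.3.** *Let $h=1$. For every $F$,*

$$\int\sigma(x)\tau(x)\,dx\le c.\tag{4}$$

*Moreover, $\sigma$ is locally Lipschitz on $I$. For almost every $x\in I$, we have $\sigma\sigma'=\mathbb E(KK')(x-X)$ and*

$$\mathbb E\left(K'(x-X)-\theta\frac{\sigma'}\sigma K(x-X)\right)^2=\tau^2-\theta(2-\theta)\sigma'^2\le\tau^2,\qquad0\le\theta\le2.\tag{5}$$

*In particular, $|\sigma'|\le\tau$ almost everywhere on $I$.*

*Proof.* By Fubini's theorem, $\int\sigma^2=\|K\|_2^2$ and $\int\tau^2=\|K'\|_2^2$, so that (4) is Schwarz's inequality. Again by Fubini's theorem, $\sigma^2$ is a primitive of the bounded function $2\mathbb E(KK')(x-X)$. Expanding the square gives (5), and the choice $\theta=1$ gives the last assertion. ∎

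We will also use that any absolutely continuous function $f$ on $[\xi,\zeta]$ satisfies

$$2\max_{[\xi,\zeta]}f\le f(\xi)+f(\zeta)+\int_\xi^\zeta|f'|.\tag{6}$$

## 3. A distribution-free Gaussian inequality

Let $W$ be a standard Brownian motion and let $Q$ be the quantile function of $F$. In analogy with (3), define

$$Y(x)=\int K'(v)W(F(x-hv))\,dv=\int_0^1K\left(\frac{x-Q(t)}h\right)dW(t).\tag{7}$$

This centered Gaussian process has continuous paths and variance $\sigma^2(x)$. For $a>0$, set

$$G_a(s)=2s\sqrt{\log(3+a/s)},\quad s>0,\qquad G_a(0)=0.$$

The function $G_a$ is increasing and $G_a(s)/s$ is decreasing. From this, the concavity of the square root and $\log3\geq 1$, we obtain

$$G_a(s+s')\le G_a(s)+G_a(s'),\qquad G_{a'}(s)\le G_a(s)+s\log(a'/a),\quad a'\ge a.\tag{8}$$

**Theorem 3.1.** *For every $F$, $h>0$ and $a>0$,*

$$P\left(|Y|\le G_a(\sigma)\text{ on }\mathbb R\right)\ge\exp\left(-\frac c{\pi a^2}\right).$$

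The proof begins with Rice's method (cf. Azaïs and Wschebor [4], and Naiman [15] for related bounds in regression). It then uses the Gaussian correlation inequality of Royen [19]: if $V$ is a centered Gaussian vector and $C_1,C_2$ are closed, convex and symmetric about the origin, then $P(V\in C_1\cap C_2)\ge P(V\in C_1)P(V\in C_2)$. Critical values depending on the logarithm of the local variance are familiar from multiscale testing (see Dümbgen and Spokoiny [8]).

*Proof.* Assume that $h=1$. Let $N$ be a standard normal random variable, with density $\varphi$. We first note that

$$\mathbb E|\kappa N-b|\le\sqrt{2/\pi}\,\sqrt{\kappa^2+2b^2},\qquad\kappa\ge0,\ b\in\mathbb R.\tag{9}$$

By homogeneity and continuity, it suffices to take $\kappa=1$. The function $f(b)=\mathbb E|N-b|$ satisfies $f(0)=\sqrt{2/\pi}$, $f'(0)=0$ and $f''=2\varphi\le\sqrt{2/\pi}$. Thus $f(b)\le\sqrt{2/\pi}(1+b^2/2)$, which implies (9) if $b^2\le4$. If $b^2>4$, (9) follows from $f^2(b)\le1+b^2$.

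On the set $I$, define

$$Z=\frac Y\sigma,\qquad u=\frac{G_a(\sigma)}\sigma,\qquad\eta=e^{-u^2/4}=\frac\sigma{a+3\sigma}<\frac13,\qquad\nu=\frac{\eta^2\tau}{\pi\sigma}.$$

*Step 1: one interval.* By the stochastic Fubini theorem, $Y$ is locally absolutely continuous, with derivative $\int_0^1K'(x-Q(t))\,dW(t)$. By Lemma 2.3, for almost every $x\in I$ the centered Gaussian variable $Z'(x)$ is independent of $Z(x)$ and has variance $(\tau^2-\sigma'^2)/\sigma^2$. With $y=a/(a+3\sigma)\in(0,1)$, we have

$$u'^2=\frac{\sigma'^2}{\sigma^2}\,\frac{y^2}{\log3-\log(1-y)}\le\frac{\sigma'^2}{\sigma^2}\,\frac{y^2}{1+y}\le\frac{\sigma'^2}{2\sigma^2}.$$

Therefore, (9) gives $\mathbb E|Z'-u'|\le\sqrt{2/\pi}\,\tau/\sigma$.

Let $0<\epsilon<1$, and let $\chi$ be a nondecreasing $C^1$ function equal to $0$ on $(-\infty,-\epsilon]$ and to $1$ on $[0,\infty)$. Put $\Phi=\chi(|Z|-u)$ and note that $u>2$. We have $\mathbb E\Phi\le e^{-(u-\epsilon)^2/2}$. By independence and symmetry,

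$$\mathbb E|\Phi'|=\mathbb E\chi'(|Z|-u)\;\mathbb E|Z'-u'|\le2\varphi(u-\epsilon)\sqrt{2/\pi}\,\frac\tau\sigma .$$

We apply (6) to $\Phi$, take expectations and let $\epsilon\to0$. For any $[\xi,\zeta]\subset I$, this yields

$$P\left(|Z|>u\text{ somewhere on }[\xi,\zeta]\right)\le\int_\xi^\zeta\nu+\frac{\eta^2(\xi)+\eta^2(\zeta)}2.\tag{10}$$

*Step 2: a partition.* Fix $[\xi,\zeta]\subset I$ and set $x_0=\xi$. If $x_{i-1}<\zeta$, let $x_i$ be the first $x\in(x_{i-1},\zeta]$ such that $\int_{x_{i-1}}^x\nu=\eta(x)$, or $x_i=\zeta$ if there is none. On $[\xi,\zeta]$, $\eta$ is bounded away from $0$ and $\nu$ is bounded, so that $x_m=\zeta$ for some $m$.

Write $\Delta_i=\int_{x_{i-1}}^{x_i}\nu$ and $\eta_i=\eta(x_i)$. By construction, $\Delta_i\le\eta_i$, with equality if $1\le i<m$, and

$$\Delta_i^2=2\int_{x_{i-1}}^{x_i}\nu(x)\int_{x_{i-1}}^x\nu(v)\,dv\,dx\le2\int_{x_{i-1}}^{x_i}\eta\nu .$$

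Let $p_i$ be the probability that $|Z|>u$ somewhere on $[x_{i-1},x_i]$. From (10),

$$p_i\le\Delta_i+\frac{\eta_{i-1}^2+\eta_i^2}2\le\frac{7\eta_i+\eta_{i-1}}6<\frac12 .$$

By convexity, $\sum_{i=1}^mp_i^2\le\frac{16}9\sum_{i=0}^m\eta_i^2$. Since $-\log(1-p)\le p+p^2$ for $0\le p\le1/2$, we get

$$-\sum_{i=1}^m\log(1-p_i)\le\int_\xi^\zeta\nu+3\sum_{i=0}^m\eta_i^2\le\int_\xi^\zeta(1+6\eta)\nu+3\eta^2(\xi)+3\eta^2(\zeta).\tag{11}$$

*Step 3: conclusion.* Choose one compact interval in each of finitely many components of $I$, and partition each of them as in Step 2. The probability that $|Z|\le u$ on all these intervals is at least the product of all the factors $1-p_i$. This follows from Royen's inequality applied to finite sets of points, and from the continuity of the paths.

We bound the product by (11), and let the intervals increase to the components. The endpoint terms in (11) tend to $0$. Finally, we exhaust the components of $I$. Since $Y$ vanishes almost surely outside $I$,

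$$-\log P\left(|Y|\le G_a(\sigma)\text{ on }\mathbb R\right)\le\int_I(1+6\eta)\nu\le\int_I\frac\nu{(1-3\eta)^2}=\frac1{\pi a^2}\int_I\sigma\tau .$$

The result follows from (4). ∎

The next result, proved in the Appendix, shows that this bound is attained as $h\to0$, whatever the density of $X$.

**Proposition 3.2.** *Let $F$ be absolutely continuous, $h=h_n\to0$, and $0\le\varepsilon_n=o\big(\sqrt{h/\log(1/h)}\big)$. Given $a>0$, $t\ge0$ and an open interval $J$, set*

$$f_n(x)=1-\frac{t\,1_J(x)}{\log(1/h)},\qquad g_n=f_nG_a(\sigma)+\varepsilon_n+|\mu|\log(1/h).\tag{12}$$

*Then*

$$\limsup_{n\to\infty}P\left(|Y|\le g_n\text{ on }\mathbb R\right)\le\exp\left(-\frac c{\pi a^2}\Big(1+(e^{2t}-1)P(X\in J)\Big)\right).$$

## 4. Confidence bands for $F^{(k)}$

Define

$$R(x)=\frac{G_{a_\alpha}(\hat\sigma(x))}{\sqrt n}+\frac{17}n\log\frac n{\alpha(1-\alpha)},\qquad a_\alpha=\sqrt{\frac c{\pi\log(1/(1-\alpha))}}.\tag{13}$$

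The asymptotic statements refer to bandwidths $h=h_n$ such that

$$h\to0,\qquad nh/\log^3n\to\infty.\tag{14}$$

Our main result reads as follows.

**Theorem 4.1.** *Let $K$ be an admissible kernel.*

*(a) For every $F$, $n$ and $h$,*
$$P(|T|\le R\text{ on }\mathbb R)\ge1-\alpha .$$

*(b) If $F$ is absolutely continuous and (14) holds, then*
$$\lim_{n\to\infty}P(|T|\le R\text{ on }\mathbb R)=1-\alpha .$$

*(c) Under the assumptions in (b), and with $f_n$ as in (12),*
$$\limsup_{n\to\infty}P(|T|\le f_nR\text{ on }\mathbb R)\le(1-\alpha)^{1+(e^{2t}-1)P(X\in J)} .$$

Part (c) says that the band is sharp locally. Shortening it by the vanishing proportion $t/\log(1/h)$, $t>0$, on any fixed interval of positive probability destroys the confidence level.

To pass from $Y$ to $T$, we use the explicit Komlós–Major–Tusnády approximation of Bretagnolle and Massart [6, Theorem 1]. For $n\ge2$, there exist independent uniform random variables $U_1,\dots,U_n$ on $[0,1]$ and a Brownian bridge $B$ such that

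$$P(D_n>12\log n+s)\le2e^{-s/6},\quad s>0,\qquad D_n:=\sup_{0\le t\le1}\Big|\sum_{j=1}^n1_{\{U_j\le t\}}-nt-\sqrt nB(t)\Big|.\tag{15}$$

*Proof of Theorem 4.1.* Take $X_j=Q(U_j)$ and $W(t)=B(t)+tN$, where $N$ is an independent standard normal variable. Let $Y^0$ be the first integral in (7) with $W$ replaced by $B$. From (3) and $\|K'\|_1\le1$,

$$\|T-Y^0/\sqrt n\|\le D_n/n,\qquad Y=Y^0+N\mu.\tag{16}$$

(a) Write $a=a_\alpha$, $\gamma=\alpha(1-\alpha)\le1/4$, $H=\log(n/\gamma)$ and $\Lambda=\log(1/(1-\alpha))\ge\alpha$. If $n\le34$, then $R\ge1/2\ge|T|$. We may thus assume that $n\ge35$, so that $H>4$.

Put $a'=a(1+n^{-1/2})$. By Anderson's inequality [3], shifting a centered Gaussian vector does not increase the probability of a convex set symmetric about the origin. Hence, conditioning on $N$ in (16) and using Theorem 3.1,

$$P\left(|Y^0|\le G_{a'}(\sigma)\text{ on }\mathbb R\right)\ge\exp\left(-\frac\Lambda{(1+n^{-1/2})^2}\right)\ge1-\alpha+\frac{3\gamma}{4\sqrt n}.\tag{17}$$

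The last step uses that $1-(1+v)^{-2}\ge3v/4$ for $0\le v\le1$.

By (15) with $s=6\log(4\sqrt n/\gamma)$, outside an event of probability at most $\gamma/(2\sqrt n)$ we have

$$D_n\le15\log n+6\log(4/\gamma)\le15H-3\log(1/\gamma)\le15H-4.$$

By Lemma A.2 with $q=2H$, outside an event of probability at most $2ne^{-2H}\le\gamma/(4\sqrt n)$ we have $\sigma\le\hat\sigma+\delta$ on $\mathbb R$, where $\delta=\sqrt{H/n}$.

Consequently, these two bounds and the event in (17) hold together with probability at least $1-\alpha$. Since $a^2\le1/\gamma$, we have $3+a/\delta\le3+e^{H/2}\le e^H$, and so $G_a(\delta)\le2H/\sqrt n$. On the event just described, (8) and $\sigma\le1/2$ give

$$G_{a'}(\sigma)\le G_a(\sigma)+\frac1{2\sqrt n}\le G_a(\hat\sigma)+\frac{2H+1/2}{\sqrt n}.$$

By (16), it follows that $|T|\le G_a(\hat\sigma)/\sqrt n+17H/n=R$.

(c) Let $C$ denote constants not depending on $n$. By (15) and Lemma A.3, with probability tending to one,

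$$D_n\le24\log n,\qquad|N|\le\log(1/h),\qquad\|\hat\sigma-\sigma\|\le C\sqrt{\log n/n}.$$

By (8), the last inequality implies that $G_a(\hat\sigma)\le G_a(\sigma)+C(\log n)/\sqrt n$. In view of (16), the inequality $|T|\le f_nR$ then implies that $|Y|\le g_n$, with $\varepsilon_n=C(\log n)/\sqrt n$ in (12). By (14), $\varepsilon_n=o\big(\sqrt{h/\log(1/h)}\big)$. Thus, (c) follows from Proposition 3.2, because $c/(\pi a^2)=\Lambda$.

Part (b) follows from (a) and from (c) with $t=0$. ∎

The last term in (13) is negligible in the limit, but not for moderate $n$. For such sample sizes, we give a second band, whose proof uses no Gaussian approximation. For $s>0$, denote

$$\ell(s)=\log\left(8+\frac{5c}{4\alpha s^2}\right),\qquad q(s)=\ell(s)+\frac12\log(3\ell(s)+6),$$

and set

$$q_n=q\left(\frac1{2\sqrt n}\right),\qquad\delta_n=\sqrt{\frac{q_n}{2n}},\qquad\bar\sigma(x)=\frac{\delta_n}2+\sqrt{\hat\sigma^2(x)+\frac{\delta_n^2}4}.$$

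**Theorem 4.2.** *Let $K$ be admissible. For every $F$, $n$ and $h$, we have $P(|T|\le r\text{ on }\mathbb R)\ge1-\alpha$, where*

$$r(x)=\bar\sigma(x)\sqrt{\frac{2q(\bar\sigma(x))}n}+\frac{q(\bar\sigma(x))}{6n}.\tag{18}$$

The proof is in the Appendix. Choosing $K=K_k$, we obtain the announced improvement of (1).

**Corollary 4.3.** *Let $K=K_k$. Assume that $F^{(k)}$ is uniformly continuous and that $\|L_{k+1,h}(F^{(k)};\cdot)-F^{(k)}\|\le b_k(h)$. For all $n$ and $h$,*

$$P\left(\left|L^{(k)}_{k+1,h}(\hat F_n;x)-F^{(k)}(x)\right|\le\frac{R(x)}{h^k}+b_k(h)\ \text{ for all }x\in\mathbb R\right)\ge1-\alpha,\tag{19}$$

*and the same is true with $r$ in place of $R$. If (14) holds and $nh^{2k-1}b_k^2(h)\log(1/h)\to0$, then the probability in (19) converges to $1-\alpha$.*

*Proof.* By (2), the estimation error differs from $T/h^k$ by at most $b_k(h)$. The inequalities thus follow from Theorems 4.1(a) and 4.2. Conversely, the event in (19) implies that $|T|\le R+2h^kb_k(h)$. The proof of Theorem 4.1(c) then applies with $t=0$, after adding $2\sqrt nh^kb_k(h)=o\big(\sqrt{h/\log(1/h)}\big)$ to $\varepsilon_n$. ∎

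To describe the length of these bands, let $\omega_2$ be the second modulus of smoothness, and consider the condition

$$\omega_2(F^{(k)};h)\le Ah^\beta\quad\text{for all }h>0,\qquad0<\beta\le2.\tag{20}$$

Under (20), one can take $b_k(h)=Ae_{k+1}h^\beta$, where $e_{k+1}=\frac12\big(1+\sqrt{(k+1)/3}\big)^2$ (see [1, Proposition 2.3]).

**Corollary 4.4.** *Let $K=K_k$, let $F^{(k)}$ be uniformly continuous, and set $\rho=F'$. Under (14), both $\|R\|$ and $\|r\|$ are equal to*

$$(1+o_P(1))\,\|K_k\|_2\sqrt{\frac{2\|\rho\|\,h\log(1/h)}n}.\tag{21}$$

*If (20) holds and $h=(\log n/n)^{1/(2\beta+2k-1)}$, the maximal half-length of either band in Corollary 4.3 is*

$$\left(\|K_k\|_2\sqrt{\frac{2\|\rho\|}{2\beta+2k-1}}+Ae_{k+1}+o_P(1)\right)\left(\frac{\log n}n\right)^{\beta/(2\beta+2k-1)}.\tag{22}$$

*Proof.* By uniform continuity, $F^{(k)}$ is at a finite uniform distance from $L_{k+1,1}(F^{(k)};\cdot)$, which is bounded by (2). By the Landau–Kolmogorov inequality, $F',\dots,F^{(k)}$ are all bounded. In particular, $\rho$ is bounded and uniformly continuous, so that $\|\sigma\|^2/h\to\|\rho\|\|K_k\|_2^2$.

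By Lemma A.3 and (14), $\|\hat\sigma\|^2/h$ and $\|\bar\sigma\|^2/h$ have the same limit in probability. The functions $G_a(s)$ and $s\sqrt{2q(s)}$ are both equivalent to $s\sqrt{2\log(1/s^2)}$ as $s\to0$, and the last terms in (13) and (18) are $O(\log n/n)$. This shows (21), and (22) follows by substitution. ∎

By (21), the random part of the band in (1) is reduced by a factor of order $\sqrt{h\log(1/h)}$. Under (20), the length obtained in [1, Corollary 4.2] is of order $n^{-\beta/(2\beta+2k)}$, whereas the order in (22) is the minimax rate for the supremum norm (see Stone [20]). For $k=1$ and $\beta=2$, these orders are $n^{-1/3}$ and $(\log n/n)^{2/5}$, respectively. As in (1), a bound for the bias must be supplied. For small $n$ or large $h$, the band in (1) may still be the shorter one.

The closest nonasymptotic result that we know of is due to Portier [17, Theorem 8], and concerns density estimators with nonnegative kernels. Applied to $2K_1$, which has height one, it gives a band of level $1-\alpha$ for $T$ with half-length

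$$R_P(x)=\sqrt{\frac{12\hat\mu(x)H_0}n}+\frac{36H_0}n,\qquad H_0=\log\frac{6n}\alpha.$$

If $\alpha\le1/2$, then $R\le R_P/2$ for every sample and all $x$, $n$ and $h$. Indeed, with $s_0=1/(2\sqrt n)$ we have

$$4\log(3+a_\alpha/s_0)\le2\log(16n/\alpha)\le3H_0,$$

so that $G_{a_\alpha}(\hat\sigma)\le\max(\hat\sigma,s_0)\sqrt{3H_0}$. As $\hat\sigma^2\le\hat\mu/2$, this gives $R\le\sqrt{3\hat\mu H_0/(2n)}+18H_0/n$. On the other hand, [17] allows discontinuous kernels and has a version which is uniform in $h$. We do not consider these extensions.

Asymptotically exact bands go back to Bickel and Rosenblatt [5], who also argue by Gaussian approximation. They work on a compact interval where the density is smooth and positive. Giné et al. [9] extended their limit theorem to weighted supremum norms on the whole line, for smooth bounded densities. Adaptive and bootstrap bands were constructed by Giné and Nickl [10] and Chernozhukov et al. [7]. These results do not guarantee the nominal level for a given $n$. In addition to that guarantee, Theorem 4.1 gives the exact limit for densities that may be unbounded, nowhere continuous, or arbitrarily heavy tailed. The aim of combining finite sample validity with asymptotic sharpness was pursued, for the mean of a bounded random variable, by Romano and Wolf [18].

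## 5. Numerical illustration

Let $k=1$ and $\alpha=0.05$, so that $c=1/\sqrt{12}$ and $a_\alpha=1.338\ldots$ Consider a point where $\hat\sigma(x)=0.1$, which corresponds to $h\rho(x)\approx0.03$. The table gives $\sqrt n$ times the bound for $|T(x)|$ provided by each band. The entries are rounded values of the formulas, not simulations. For $R_P$, we use the most favorable value $\hat\mu(x)=2\hat\sigma^2(x)$.

| $n$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|---|
| Adell et al. [1] | 1.36 | 1.36 | 1.36 | 1.36 | 1.36 |
| Portier [17] | 35.3 | 15.0 | 6.87 | 2.78 | 2.44 |
| Theorem 4.1 | 13.3 | 5.69 | 2.42 | 0.62 | 0.37 |
| Theorem 4.2 | 1.02 | 0.60 | 0.47 | 0.41 | 0.41 |

The row of Theorem 4.1 tends to $G_{a_\alpha}(0.1)=0.334\ldots$ The convergence is slow because of the constants in (15), and Theorem 4.2 is preferable for usual sample sizes.

## A. Appendix

The first lemma controls the supremum of a family of likelihood ratios through its Fisher information. Arguments of this type are classical in parametric estimation (cf. Ibragimov and Has'minskii [11]).

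**Lemma A.1.** *Let $h=1$ and $p\in\{1,2\}$. Let $\lambda$ and $w>0$ be locally Lipschitz functions on $I$, with $w$ tending to $0$ at both ends of each component of $I$. Put*

$$g_x(y)=\lambda(x)K^p(x-y),\qquad\dot g_x=\partial g_x/\partial x,\qquad\psi(x)=\log\mathbb Ee^{g_x(X)}.$$

*The probability that $\sum_jg_x(X_j)-n\psi(x)\ge-\log w(x)$ for some $x\in I$ is at most*

$$\frac12\int_I\left(w'^2+nw^2e^{\operatorname{osc}g_x}\,\mathbb E\dot g_x^2(X)\right)^{1/2}dx.\tag{23}$$

*Proof.* Let $\mathcal L(x)=\exp(\sum_jg_x(X_j)-n\psi(x))$ and $M=w\mathcal L$. Then $\mathbb EM=w$, the paths of $M$ are locally Lipschitz, and almost everywhere

$$M'=\mathcal L\Big(w'+w\sum_j\big(\dot g_x(X_j)-\psi'\big)\Big).$$

Under the probability measure with density $\mathcal L(x)$, the $X_j$ are independent, with law $e^{g_x-\psi}dF\le e^{\operatorname{osc}g_x}dF$. For almost every $x$, the variables $\dot g_x(X_j)$ then have mean $\psi'(x)$ and variance at most $e^{\operatorname{osc}g_x}\mathbb E\dot g_x^2(X)$. By Schwarz's inequality, $\mathbb E|M'|$ is bounded by the integrand in (23).

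Apply (6) to $M$, take expectations, and let the interval increase to a component of $I$. Summing over the components, we see that $\mathbb E\sup_IM$ is at most (23). Markov's inequality completes the proof. ∎

The next lemma allows us to replace $\sigma$ by $\hat\sigma$, in the spirit of the empirical Bernstein bounds of Maurer and Pontil [14].

**Lemma A.2.** *Let $q>0$ and $\delta=\sqrt{q/(2n)}$. Outside an event of probability at most $2cne^{-q}\sqrt{1+2eq}/q$, we have*

$$\sigma\le\frac\delta2+\sqrt{\hat\sigma^2+\frac{\delta^2}4}\le\hat\sigma+\delta\quad\text{on }\mathbb R .$$

*Proof.* Let $h=1$. We apply Lemma A.1 with

$$g_x(y)=-\lambda K^2(x-y),\qquad\lambda=\frac{4\delta}{\max(\sigma,\delta)},\qquad w=\frac{e^{-q}\sigma^2}{\delta^2}.$$

Then $\operatorname{osc}g_x\le1$ and $|w'|\le2w\tau/\sigma$. For almost every $x$, we have $\dot g_x=-2\lambda K(K'-\theta\sigma'K/\sigma)$, with $\theta\in\{0,1/2\}$. By (5) and $4K^2\le1$,

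$$n\mathbb E\dot g_x^2(X)\le n\lambda^2\tau^2\le8q\tau^2/\sigma^2 .$$

Hence, by (4), the bound (23) is at most $ce^{-q}\delta^{-2}\sqrt{1+2eq}$, which is the stated probability.

Suppose that the exceptional event does not occur, and let $\sigma(x)>\delta$. Then $-\log w\le q$. Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, and $\mathbb EK^4(x-X)\le\sigma^2/4$, we have $\psi\le-\lambda\sigma^2+\lambda^2\sigma^2/8$. Therefore,

$$\sigma^2-\hat\sigma^2\le\frac q{n\lambda}+\frac{\lambda\sigma^2}8=\delta\sigma .$$

The inequality $\sigma^2-\hat\sigma^2\le\delta\sigma$ is trivial if $\sigma(x)\le\delta$. Solving it for $\sigma$, we obtain the result. ∎

**Proof of Theorem 4.2.** Let $h=1$. We have $\ell\ge\log8>2$ and $0\le-s\ell'(s)\le2$. Also, $81/16+\log(3\ell+6)\le\ell+6$ for $\ell\ge2$, that is, $2q+81/16\le3\ell+6$. It follows that

$$q(s)\ge3.33,\qquad0\le-sq'(s)\le\frac94,\qquad e^{-q(s)}\sqrt{2q(s)+\frac{81}{16}}\le\frac{4\alpha s^2}{5c}.\tag{24}$$

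*Step 1: known variance.* Define

$$z(s)=\frac1s\sqrt{\frac{q(s)}{2n}},\qquad\lambda(s)=2\log(1+z(s)).$$

We apply Lemma A.1 with $g_x(y)=\pm\lambda(\sigma(x))K(x-y)$ and $w=e^{-q(\sigma)}$. By (24),

$$\theta:=-\frac{s\lambda'(s)}{\lambda(s)}=\frac z{(1+z)\log(1+z)}\left(1-\frac{sq'(s)}{2q(s)}\right)\in[0,2].$$

Thus, (5) gives $\mathbb E\dot g_x^2(X)\le\lambda^2\tau^2$. Moreover, $e^{\operatorname{osc}g_x}\le1+z$, and the inequality $\log(1+z)\le z/\sqrt{1+z}$ shows that $n\lambda^2(1+z)\le4nz^2=2q/\sigma^2$. Finally, $|w'|\le\frac94w\tau/\sigma$.

By (24), the integrand in (23) is at most $4\alpha\sigma\tau/(5c)$. By (4), the exceptional event has probability at most $2\alpha/5$ for each sign.

Since $(e^v-1-v)/v^2$ is increasing and $g_x\le\log(1+z)$, we have

$$\psi-\mathbb Eg_x(X)\le4\sigma^2(z-\log(1+z)).$$

Hence, with probability at least $1-4\alpha/5$, we have $|T|\le\Psi(\sigma)$ on $I$, where

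$$\Psi(s)=\frac{q(s)\,\Gamma(z(s))}{2n\log(1+z(s))},\qquad\Gamma(z)=1+\frac{2(z-\log(1+z))}{z^2}=1+2\int_0^1\frac{v\,dv}{1+zv}.$$

*Step 2: two properties of $\Psi$.* The function $\log(1+z)-(3z^2+6z)/(z^2+6z+6)$ vanishes at $0$ and has derivative $z^4/((1+z)(z^2+6z+6)^2)$. It is therefore nonnegative for $z\geq0$, which is equivalent to $\Gamma(z)/\log(1+z)\le2/z+1/3$. Thus,

$$\Psi(s)\le s\sqrt{\frac{2q(s)}n}+\frac{q(s)}{6n}.\tag{25}$$

We also claim that

$$\Psi(s)\le\Psi(s_0)\qquad\text{if }0<s\le s_0\text{ and }s_0\ge\delta_n.\tag{26}$$

Indeed, $\delta_n\ge1/(2\sqrt n)$, so that $q(s_0)\le q_n$ and $z_0:=z(s_0)\le1$. Put $y=\log(s_0/s)$. By (24),

$$q(s)\le q(s_0)+9y/4\le q(s_0)(1+0.68y).$$

On the other hand, $z(s)\ge z_0e^y$. By the convexity of $y\mapsto\log(1+z_0e^y)$,

$$\log(1+z(s))\ge\log(1+z_0)+\frac{z_0y}{1+z_0}\ge(1+0.72y)\log(1+z_0),$$

because $z/((1+z)\log(1+z))$ is decreasing and exceeds $0.72$ at $z=1$. As $\Gamma$ is decreasing, (26) follows.

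*Step 3: unknown variance.* By Lemma A.2 with $q=q_n$, and by (24) with $s=1/(2\sqrt n)$, we have $\sigma\le\bar\sigma$ on $\mathbb R$ outside an event of probability at most $2\sqrt e\,\alpha/(5q_n)\le\alpha/5$. Note that $\bar\sigma\ge\delta_n$. By Step 1, (26) and (25), with probability at least $1-\alpha$ we have $|T|\le\Psi(\sigma)\le\Psi(\bar\sigma)\le r$ on $I$. Since $T$ vanishes outside $I$, the proof is complete. ∎

**Lemma A.3.** *There is a constant $C$ such that, for all $F$, $h$ and $n\ge2$,*

$$P\left(\|\hat\sigma-\sigma\|\le C\sqrt{\log n/n}\right)\ge1-1/n .$$

*Proof.* Let $v=\sqrt{\log n/n}$. Apply Theorem 4.2 to the kernel $K^2$, with $\alpha=1/n$. Then $q_n=O(\log n)$, and the empirical second moment of $K^2$ is at most $\hat\sigma^2$. Thus, with probability at least $1-1/n$, we have $|\hat\sigma^2-\sigma^2|\le C_1v(\hat\sigma+v)$ on $\mathbb R$, for some constant $C_1$. This implies that $|\hat\sigma-\sigma|\le2C_1v$ where $\hat\sigma\ge v$, and $|\hat\sigma-\sigma|\le\sqrt{2C_1}\,v$ elsewhere. ∎

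The remaining proof follows the double sum method (cf. Piterbarg [16]). We use three standard facts on centered Gaussian processes with continuous paths on a compact set (see Adler and Taylor [2]).

- *Slepian's inequality.* If two processes have unit variances, the one with larger mean square increments has the stochastically larger maximum.
- *Borell's inequality.* If the variances are at most $v$, the maximum exceeds its mean by $y>0$ with probability at most $e^{-y^2/(2v)}$.
- *Dudley's bound.* If $\mathbb E(Z(s)-Z(s'))^2\le C(s-s')^2$ on $[0,M]$, then $\mathbb E\max Z$ is bounded in terms of $C$ and $M$ only.

**Proof of Proposition 3.2.** Let $\rho$ be the density of $X$, and let $K$ be supported in $[-d,d]$.

*Step 1: localization.* Fix $M>0$. Divide $\mathbb R$ into half-open cells of length $(M+2d)h$, and call the initial closed subinterval of length $Mh$ of each cell its block. By (7), the restrictions of $Y$ to different blocks are independent. Let $p_n(x)$ be the probability that $|Y|>g_n$ somewhere on the block of the cell containing $x$. Then

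$$P(|Y|\le g_n\text{ on }\mathbb R)\le\exp\left(-\frac1{(M+2d)h}\int p_n(x)\,dx\right).$$

We will show that

$$\liminf_{n\to\infty}\frac{p_n(x)}h\ge\frac{Mc}{\pi a^2}\,\rho(x)\,e^{2t1_J(x)}\tag{27}$$

at every Lebesgue point $x$ of $\rho$ which satisfies $\rho(x)>0$ and is not an endpoint of $J$. The proposition then follows from Fatou's lemma, letting $M\to\infty$.

Fix such an $x$, and let $x_n$ be the left endpoint of its cell. Since $|x_n-x|\le(M+2d)h$,

$$\rho_n(y):=\rho(x_n+hy)/\rho(x)\longrightarrow1\quad\text{in }L^1[-d,M+d].\tag{28}$$

The process $V(s)=Y(x_n+hs)/\sqrt{h\rho(x)}$, $0\le s\le M$, has covariance $\int K(s-y)K(s'-y)\rho_n(y)\,dy$. By (28), its standard deviation $v(s)$ converges uniformly to $\|K\|_2$. Thus, uniformly on the block, $\sigma^2=(1+o(1))h\rho(x)\|K\|_2^2$ and $\mu=O(h)$.

Let $u_n$ be the supremum of $g_n/\sigma$ on the block. The last two terms of $g_n$ in (12) contribute $o\big(1/\sqrt{\log(1/h)}\big)$ to $u_n$, and therefore

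$$\frac{u_n^2}2=\log\frac{a^2}{h\rho(x)\|K\|_2^2}-2t1_J(x)+o(1).$$

Set $Z=V/v$ and $\kappa=\|K'\|_2/\|K\|_2$. Since $c=\kappa\|K\|_2^2$, (27) is reduced to

$$\liminf_{n\to\infty}e^{u_n^2/2}P\Big(\max_{[0,M]}|Z|>u_n\Big)\ge\frac{M\kappa}\pi.\tag{29}$$

*Step 2: increments.* The quotients $D_{s,s'}(y)=(K(s-y)-K(s'-y))/(s-s')$ are uniformly bounded. By (28) and the translation invariance of $\|K\|_2$, we have, uniformly in $s\ne s'$,

$$\frac{\mathbb E(V(s)-V(s'))^2}{(s-s')^2}=\|D_{s,s'}\|_2^2+o(1),$$

$$\frac{v^2(s)-v^2(s')}{s-s'}=\int D_{s,s'}(y)\big(K(s-y)+K(s'-y)\big)(\rho_n(y)-1)\,dy=o(1).$$

In addition, $\|D_{s,s'}\|_2\to\|K'\|_2$ as $s-s'\to0$, and

$$\mathbb E(Z(s)-Z(s'))^2=\frac{\mathbb E(V(s)-V(s'))^2-(v(s)-v(s'))^2}{v(s)v(s')}.$$

Hence, given $0<\omega<\kappa$, there are $0<b\le\pi/\omega$ and $C$ such that, for large $n$,

$$\omega^2(s-s')^2\,1_{\{|s-s'|\le b\}}\le\mathbb E(Z(s)-Z(s'))^2\le C(s-s')^2.\tag{30}$$

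*Step 3: proof of (29).* Choose finitely many disjoint closed intervals $J_l\subset[0,M]$, each of length $|J_l|\le b$. For $\epsilon=\pm1$, let $E_{l,\epsilon}=\{\max_{J_l}\epsilon Z>u_n\}$.

Let $N_1,N_2$ be independent standard normal variables. The process $N_1\cos\omega s+N_2\sin\omega s$ has unit variance and mean square increments at most $\omega^2(s-s')^2$. Its maximum on $J_l$ exceeds $u_n$ whenever the modulus of $(N_1,N_2)$ exceeds $u_n$ and its argument lies in the arc $\omega J_l$. By (30) and Slepian's inequality,

$$P(E_{l,\epsilon})\ge\frac{\omega|J_l|}{2\pi}e^{-u_n^2/2}.$$

By (28), the correlation of $Z(s)$ and $Z(s')$ converges uniformly to $\|K\|_2^{-2}\int K(s-y)K(s'-y)\,dy$. This limit is continuous and equals $1$ if $s=s'$. Otherwise its absolute value is less than $1$, because two different translates of $K$ are not proportional.

Thus, if $(l,\epsilon)\ne(l',\epsilon')$, the field $\epsilon Z(s)+\epsilon'Z(s')$ has variance at most some fixed $v_0<4$ on $J_l\times J_{l'}$, for large $n$. By (30) and Dudley's bound, its expected maximum is at most a constant $C'$. Borell's inequality gives

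$$P(E_{l,\epsilon}\cap E_{l',\epsilon'})\le\exp\left(-\frac{(2u_n-C')^2}{2v_0}\right)=o\big(e^{-u_n^2/2}\big).$$

By Bonferroni's inequality, the left-hand side of (29) is at least $\omega\sum_l|J_l|/\pi$. Letting $\sum_l|J_l|\to M$ and then $\omega\to\kappa$, we obtain (29). ∎
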